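# Designing and recovering the input layer of a duplex network from its control-energy landscape

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a duplex network is driven through one layer, the cost of steering the other layer is a quadratic form in the desired state, which we call the energy landscape. We ask which landscapes can be created by rewiring the input layer, and whether a landscape reveals the input layer behind it. The layers are undirected, have $N$ nodes, and may carry arbitrary real weights and self-loops. In the limit of a long horizon, we characterize the attainable landscapes exactly for every target layer and construct an input layer for each. Their inverses, taken on the decaying target modes, form a convex set. The signs of the input eigenvalues never affect the landscape. Apart from these signs, for a stable target with $N\ge2$, a generic long-horizon landscape is produced by at most $2^{N-2}$ input layers. This number is attained on an open set of duplexes, and that ambiguity persists at large finite horizons. In contrast, for every target layer, the landscape at horizon $T$ distinguishes all input layers of norm at most $3/(2T)$, again up to signs.

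## I. Introduction

In many layered systems only one kind of interaction is open to intervention, and the others must be influenced through it. Srivastava *et al.* [1] modelled this situation as a duplex network in which an accessible input layer drives a hidden target layer. They expressed the optimal control energy through the spectra of the two layers and the alignment of their eigenmodes, and named general interlayer connections and optimal design as directions for further work. Their analysis runs from structure to cost. Design and inference both require the opposite direction.

Several lines of work address related inverse problems. Becker *et al.* tuned edge weights to meet bounds on the average or worst-case control energy [2]. Hotz and Skelton described the state covariances that feedback can assign [3]. Georgiou described those that an arbitrary stationary input can produce [4], and Zare *et al.* constructed filters that realize them [5]. Dettling *et al.* determined when a sparse drift matrix is identified by the full solution of its Lyapunov equation [6], a question since studied with reciprocal interactions and latent variables [7]. The duplex problem differs in two ways. The data are one block of the *inverse* controllability Gramian, and the only permitted filter is a single undirected layer. We know of no earlier description of the range of this map or of the number of its preimages.

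Here we determine the range at long horizons, for every target layer. Although the landscape depends nonlinearly on the input layer, the design problem turns out to be convex. We then show that input layers with different spectra can produce exactly the same landscape, and we find the sharp generic bound $2^{N-2}$ on their number when the target is stable. The count reduces to the equation that Moser and Veselov introduced for the discrete rigid body [8, 9], which generically has at most $2^N$ solutions. The difficulty is to bound how many of them are input layers. We do this with the van den Berg–Kesten inequality from percolation theory [10].

Section II sets up the model. Section III treats design and recovery at long horizons, Section IV illustrates the results in small systems, and Section V turns to finite horizons. Section VI concludes. The proofs are in the Supplemental Material.

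## II. Formulation

Following Ref. [1], the states of the input and target layers obey

$$\dot x_1=A_1x_1+u,\qquad \dot x_2=Kx_1+A_2x_2. \tag{1}$$

A *layer* is any real symmetric matrix, and it is *stable* if it is negative definite. In a duplex, both layers are $N\times N$ and $K=\kappa I$. Target energies scale as $\kappa^{-2}$, so we take $K=I$ unless stated otherwise. When we allow a general, possibly rectangular $K$, we assume that $(A_2,K)$ is controllable. Matrix inequalities refer to the positive semidefinite order, and $\|\cdot\|$ is the operator norm.

The *landscape* $\mathcal E_T$ is the symmetric matrix defined by

$$y^\top\mathcal E_Ty=\min\Big\{\int_0^T|u|^2dt:\ u\text{ steers }(0,0)\text{ to }(0,y)\Big\}.$$

The target-mode energies of Ref. [1] are its diagonal entries in the eigenbasis of $A_2$, and the average control energy $\bar E_2$ is its trace. We show in Section S1 that $\mathcal E_T$ depends on the input layer only through

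$$a=(A_1^2)^{1/2}\ge0 .$$

We therefore identify input layers that have the same $a$. Distinct stable layers have distinct $a$.

The landscape decreases with $T$ to a *long-horizon landscape* $\mathcal E$. Suppose that $A_2$ has $n\ge1$ negative eigenvalues. Let the columns of the $N\times n$ matrix $J$ be an orthonormal basis of the space spanned by these decaying modes, and define $b>0$ by $A_2J=-Jb$.

**Proposition 1.** *Let $Z$ and $G$ be the unique solutions of*

$$aZ+Zb=K^\top J,\qquad bG+Gb=Z^\top Z. \tag{2}$$

*Then $G>0$ and $\mathcal E=JG^{-1}J^\top$.*

Target modes that do not decay are thus free in the long run, and $G$ encodes the whole landscape. Throughout, we write

$$M=bG+Gb .$$

## III. From control to structure at long horizons

### A. The landscapes that an input layer can produce

Fix any target layer, stable or not. Let $\mathcal G$ be the set of matrices $G$ produced by all input layers, with $K=I$.

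**Theorem 2.** *A matrix $G>0$ belongs to $\mathcal G$ if and only if some symmetric matrix $X$ satisfies*

$$X\ge0,\qquad \begin{pmatrix}I&X+bM\\ X+Mb&M\end{pmatrix}\ge0, \tag{3}$$

*and*

$$v^\top bMb\,v=|v|^2\quad\text{for all }v\in\ker X. \tag{4}$$

*If $M>0$, condition (4) may be dropped. The set $\mathcal G$ is convex, and its closure among positive definite matrices is described by (3) alone.*

The proof, in Section S2, constructs the input layer.

Since (3) is a linear matrix inequality in $(G,X)$, natural design tasks become semidefinite programs. For example, a state $y$ costs less than $c$ when $y^\top JG^{-1}J^\top y<c$, which is a convex condition. Every state with readout $\ell^\top J^\top y=1$ costs more than $c$ when $\ell^\top G\ell<1/c$, which is a linear one. A single convex feasibility problem therefore decides whether some input layer makes chosen states cheap while protecting chosen readouts.

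### B. The role of the interlayer connections

The same theorem shows that richer interlayer wiring of the same norm adds only limit points to $\mathcal G$. It also isolates the constraint that survives when the coupling strength is free.

**Corollary 3.**

1. *For an input layer of any size and any coupling with $\|K\|\le1$, the matrix $G$ lies in the closure of $\mathcal G$. It lies in $\mathcal G$ itself if $KK^\top=I$ or $M>0$.*
2. *For every coupling, $M\ge0$. Conversely, every $G$ with $M>0$ is produced by some input layer with $K=\kappa I$, provided that $\kappa^2\ge\|bMb\|$.*

### C. The input layers that share a landscape

Now let the target be stable, so that $A_2=-b$ and $J=K=I$. Write $Z(a)$ and $G(a)$ for the solutions of (2). We call $a,a'\ge0$ *twins* if $G(a)=G(a')$. Twins assign the same cost to every target state. They can be generated by a rank-one change followed by a reflection.

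**Proposition 4.** *Suppose that $Z(a)^\top w=zw$ with $z<0$ and $w$ a real unit vector. Put $R=I-2ww^\top$. Then*

$$a'=R\Big(a+\frac{2}{|z|}ww^\top\Big)R \tag{5}$$

*is a twin of $a$. The spectrum of $Z(a')$ is that of $Z(a)$ with $z$ replaced by $-z$.*

Call $a$ *simple* if the eigenvalues $z_1,\dots,z_N$ of $Z(a)$ and their negatives are $2N$ distinct complex numbers.

**Theorem 5.** *Let $N\ge2$.*

1. *For every $b>0$, almost every $a\ge0$ is simple. A simple $a$ has at most $2^{N-2}$ twins, counting itself.*
2. *On a nonempty open set of pairs $a,b>0$, the layer $a$ is simple and has exactly $2^{N-2}$ twins, all positive definite. This set contains pairs in which $a$ and $b$ have the same spectrum.*

The ambiguity requires separated time scales in the target, and one further measurement generically removes it. Let $\bar E_1$ be the sum of the long-horizon energies needed to reach $(p,0)$, as $p$ runs over an orthonormal eigenbasis of the input layer. This is the average input-layer energy of Ref. [1].

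**Proposition 6.**

1. *If $\lambda_{\max}(b)<3\lambda_{\min}(b)$, no two distinct $a,a'\ge0$ are twins.*
2. *For every $b>0$ and almost every stable input layer, no other stable input layer has the same $\mathcal E$ and the same $\bar E_1$.*

## IV. Intuitions from one mode and from three

With one mode in each layer, (2) gives $\mathcal E=2b(a+b)^2$. The attainable costs are those with $\mathcal E\ge2b^3$, and each determines $a$. In particular, a faster input layer is always more expensive.

When the layers commute, $Z=(a+b)^{-1}$ is positive definite and Proposition 4 has nothing to act on. Misalignment can make an eigenvalue of $Z$ negative. For an example with three nodes, let

$$O=I-\tfrac23\mathbf 1\mathbf 1^\top,\qquad H=\operatorname{diag}\big(\tfrac1{35},1,35\big),\qquad b_{ij}=\frac{O_{ij}}{H_{ii}+H_{jj}},\qquad a=ObO .$$

The leading minors of $b$ are

$$\tfrac{35}{6},\qquad \tfrac{35}{36}-\big(\tfrac{35}{54}\big)^2,\qquad \tfrac1{216}\big(1+\tfrac{70}{613}\big)\big(1-\tfrac{70}{613}-\tfrac{70}{81}\big).$$

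All three are positive, so $a,b>0$. Since $O^2=I$ and $bH+Hb=O$, we have $Z=OH$. The vector $(1,18,35)^\top$ is an eigenvector of $Z^\top=HO$ with eigenvalue $-1$.

Equation (5) now gives a twin whose ordered decay rates are all at least those of $a$, and whose trace is larger by $2$. The faster layer costs exactly the same for every target state, because the reflection realigns it by just the right amount.

## V. Horizon-dependence of the recovery problem

Twins are absent at short horizons, but they do not need an infinite one.

**Theorem 7.**

1. *Let the target layer and $N$ be arbitrary. If two input layers of norm at most $3/(2T)$ have the same $\mathcal E_T$, then they have the same $a$.*
2. *Let $(a,b)$ lie in the open set of Theorem 5. For every sufficiently large $T$, at least $2^{N-2}$ distinct stable input layers satisfy $\mathcal E_T=G(a)^{-1}$.*

Ref. [1] scales the input adjacency matrix to have spectral radius one. In those units, part 1 covers every horizon $T\le3/2$, whatever the size, density or topology of the target.

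## VI. Conclusion and Future Directions

At long horizons, the costs that an undirected input layer can impose on a given target have an explicit convex description. For a stable target, these costs generically determine the input layer up to at most $2^{N-2}$ alternatives, and this bound is sharp. A change of spectrum can therefore be cancelled exactly by a change of alignment.

Three questions remain. The layers that we construct may be dense and signed, and we have not characterized the landscapes of sparse or nonnegative layers. We do not know whether convexity holds at finite horizons. Finally, we do not know the best constant in place of $3/2$ in Theorem 7.

---

# Supplemental Material

## S1. The landscape and its long-horizon limit

Put $x(t)=x_1(T-t)$, so that $x(0)=x(T)=0$ and $u(T-t)=-\dot x-A_1x$. The cross term $2\dot x^\top A_1x$ is a total derivative. The problem is therefore to minimize

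$$\int_0^T\big(|\dot x|^2+|ax|^2\big)dt\quad\text{subject to}\quad\int_0^Te^{tA_2}Kx(t)\,dt=y .$$

Only $a$ appears. Controllability makes the constraint map onto, so the least-norm formula gives

$$\mathcal E_T^{-1}=G_T:=\int_0^T\!\!\int_0^Te^{sA_2}K\,g_T(s,t)\,K^\top e^{tA_2}\,ds\,dt>0. \tag{S1}$$

Here $g_T$ is the Dirichlet Green's function of $-d^2/dt^2+a^2$. For $s\le t$ it equals $\sinh(sa)\sinh((T-t)a)/(a\sinh Ta)$, extended by continuity on $\ker a$. Extending $x$ by zero shows that $\mathcal E_T$ decreases with $T$.

**Proof of Proposition 1.** In an eigenbasis of $a$, the entries of $g_T$ lie in $[0,\min(s,t)]$, and

$$g_T(s,t)\to\int_0^{\min(s,t)}e^{-(s-r)a}e^{-(t-r)a}\,dr .$$

Since $Z=\int_0^\infty e^{-ta}K^\top Je^{-tb}dt$, dominated convergence gives

$$J^\top G_TJ\ \uparrow\ \int_0^\infty e^{-rb}Z^\top Ze^{-rb}\,dr=G .$$

In particular, $G>0$.

Let $A_2w=\mu w$ with $\mu\ge0$. Repeating $m$ times a control that reaches $(0,w)$ in unit time, we reach $(0,cw)$ with $c\ge m$ at $m$ times the energy. Rescaling gives $w^\top\mathcal E_mw\le w^\top\mathcal E_1w/m$, so $\mathcal Ew=0$. Thus $y^\top\mathcal Ey$ depends only on $\eta=J^\top y$, and it equals

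$$\inf_{T}\ \min_{J^\top y'=\eta}y'^\top\mathcal E_Ty'=\inf_T\ \eta^\top(J^\top G_TJ)^{-1}\eta=\eta^\top G^{-1}\eta .\qquad\blacksquare$$

## S2. Attainable landscapes

We prove Theorem 2 and Corollary 3. By a Schur complement, the second condition in (3) reads

$$(X+bM)^\top(X+bM)\le M. \tag{S2}$$

**Necessity.** Let $\|K\|\le1$, and put $L=K^\top J$ and $X=Z^\top aZ\ge0$. Multiplying the first equation of (2) by $Z^\top$ and transposing gives

$$X+bM=L^\top Z. \tag{S3}$$

Since $\|L\|\le1$ and $Z^\top Z=M$, inequality (S2) follows. If $Xv=0$, then $aZv=0$, so $Zbv=Lv$ and $v^\top bMbv=|Lv|^2$. This is (4) whenever $KK^\top=I$.

**Sufficiency.** We first turn (S2) into an equality. The passage from a Riccati inequality to a Riccati equation is classical [11], and we include a short argument. Starting from the given $X$, solve

$$\dot X=\Delta,\qquad \Delta:=M-Z^\top Z,\qquad Z:=X+bM .$$

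Then $\dot\Delta=-\Delta Z-Z^\top\Delta$. Hence $\Delta(t)=\Phi^\top\Delta(0)\Phi\ge0$, where $\dot\Phi=-\Phi Z$ and $\Phi(0)=I$. It follows that $X$ increases and that $Z^\top Z\le M$. The solution is therefore bounded, exists for all time and converges, and $\Delta$ must vanish at the limit.

Replace $X$ by this limit. Its kernel can only have shrunk, so (4) still holds if it held initially. We now have $Z^\top Z=M$.

Next we recover the layer from the pair $(M,X)$, in the spirit of Loewner realization [12]. Put $W=I-Zb$, so that

$$Z^\top W=Z^\top-Mb=X .$$

We claim that $\ker X\subseteq\ker W$. If $M>0$, this holds because $Z$ is invertible. Otherwise, for $v\in\ker X$ we have $v^\top Zbv=v^\top bMbv$, and (4) gives

$$|Wv|^2=|v|^2-2v^\top Zbv+v^\top bMbv=0 .$$

Let $X^+$ be the pseudoinverse of $X$, and put

$$a_0=WX^+W^\top\ge0 .$$

Then $a_0Z=WX^+X=W$, that is, $a_0Z+Zb=I$. For the input layer $A_1=-Ja_0J^\top$, the first equation of (2) is solved by $JZ$, and $(JZ)^\top JZ=M$. This layer produces $G$.

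**Convexity and closure.** Condition (3) is convex in $(G,X)$. The kernel of a proper convex combination of positive semidefinite matrices is the intersection of their kernels, and the equation in (4) is affine in $G$. Hence $\mathcal G$ is convex.

Inequality (S2) bounds $X$ in terms of $G$, so the set of $G>0$ for which (3) is solvable is relatively closed. It contains the matrix $G_0$ produced by $a=0$, for which $M=b^{-2}>0$. If $G$ is any member and $0<\epsilon<1$, then $(1-\epsilon)G+\epsilon G_0$ is a member with $M>0$, and so lies in $\mathcal G$. This proves Theorem 2.

Part 1 of Corollary 3 follows, because necessity was proved for general $K$. For part 2, Eq. (2) gives $M\ge0$. If $M>0$ and $\kappa^2\ge\|bMb\|$, then $Mb^2M\le\kappa^2M$. Thus $\kappa^{-2}G$ satisfies (S2) with $X=0$ and lies in $\mathcal G$. Replacing $K=I$ by $\kappa I$ multiplies it by $\kappa^2$. ∎

## S3. Twins as sign patterns

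In Sections S3–S5 the target is stable and $J=K=I$. By (2) and (S3), the matrix $Z'=Z(a')$ of any twin $a'$ of $a$ satisfies

$$Z'^\top Z'=M,\qquad Z'^\top-Z'=Mb-bM. \tag{S4}$$

This is the Moser–Veselov equation for the orthogonal polar factor of $Z'$. The first half of the next lemma is their factorization argument [8].

**Lemma S1.** *Let $a$ be simple. For each twin $a'$, the eigenvalues of $Z'$ are $\epsilon_1z_1,\dots,\epsilon_Nz_N$ with $\epsilon_i=\pm1$, and these signs determine $a'$. Moreover,*

$$\operatorname{tr}Z'>0,\qquad \operatorname{tr}Z'^{-1}=\operatorname{tr}(a'+b)>0,\qquad \operatorname{tr}Z'\cdot\operatorname{tr}Z'^{-1}\ge N^2. \tag{S5}$$

*Proof.* By (S4), the matrix polynomial

$$\Psi(\lambda)=\lambda^2I+\lambda(Mb-bM)-M=(\lambda I+Z'^\top)(\lambda I-Z')$$

is the same for all twins. Its determinant is $\prod_i(\lambda^2-z_i^2)$, so $Z'$ has one eigenvalue from each pair $\pm z_i$. The roots of this determinant are simple and nonzero. Each $\ker\Psi(\epsilon_iz_i)$ is therefore a line, and it contains the corresponding eigenvector of $Z'$. The signs thus determine $Z'$, and with it $a'=(I-Z'b)Z'^{-1}$.

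Let $(a'_\alpha,p_\alpha)$ and $(b_\beta,q_\beta)$ be orthonormal eigensystems of $a'$ and $b$, with alignments $C_{\alpha\beta}=p_\alpha^\top q_\beta$. Equation (2) gives $p_\alpha^\top Z'q_\beta=C_{\alpha\beta}/(a'_\alpha+b_\beta)$ and $Z'^{-1}=Z'^{-1}a'Z'+b$. Hence

$$\operatorname{tr}Z'=\sum_{\alpha,\beta}\frac{C_{\alpha\beta}^2}{a'_\alpha+b_\beta},\qquad \operatorname{tr}Z'^{-1}=\operatorname{tr}(a'+b)=\sum_{\alpha,\beta}C_{\alpha\beta}^2(a'_\alpha+b_\beta).$$

Since $\sum C_{\alpha\beta}^2=N$, the Cauchy–Schwarz inequality completes (S5). ∎

**Genericity.** Fix $b$ and consider

$$\prod_iz_i\ \prod_{i<j}(z_i^2-z_j^2)^2\qquad\text{and}\qquad\prod_{\emptyset\ne S\subseteq\{1,\dots,N\}}\ \sum_{i\in S}\frac1{z_i}.$$

Both are symmetric in the $z_i$, so both are rational functions of $a$. Both are nonzero when $a$ commutes with $b$ and $a+b$ has distinct eigenvalues. They are therefore nonzero almost everywhere. In particular, almost every $a$ is simple.

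**Proof of Proposition 6.** For part 1, let $c$ be the mean of the extreme eigenvalues of $b$. The integral formula for $Z$ gives $\|Z\|\le1/\lambda_{\min}(b)$, so $\|Z(cI-b)\|<1$. Also,

$$(a+cI)Z=I+Z(cI-b).$$

If $Zv=zv$ with $v\neq0$, it follows that $z\,v^*(a+cI)v$ has positive real part. Thus the spectrum of $Z(a)$ lies in the open right half-plane for every $a\ge0$.

For twins, (S4) shows that $D=Z'-Z$ is symmetric and that $Z^\top D+DZ'=0$. The spectra of $Z^\top$ and $-Z'$ are disjoint, so $D=0$. Since $Z$ is invertible, $a'=a$.

For part 2, let $\mathcal M$ be the supra-adjacency matrix of a stable duplex and $\mathcal W$ its infinite-horizon Gramian. Then $\mathcal M\mathcal W+\mathcal W\mathcal M^\top=-\operatorname{diag}(I,0)$. Multiplying by $\mathcal W^{-1}$ and taking traces gives

$$\bar E_1=2\operatorname{tr}(a+b).$$

By Lemma S1, if a simple $a$ has a different twin with the same $\bar E_1$, then $\sum_{i\in S}1/z_i=0$ for the nonempty set $S$ of reversed signs. This fails for almost every $a$. ∎

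## S4. The upper bound on the number of twins

We use the van den Berg–Kesten inequality [10] in the following form. Let $\mathcal A$ and $\mathcal B$ be families of subsets of $[N]=\{1,\dots,N\}$, each closed under taking supersets. Let $\mathcal A\circ\mathcal B$ be the family of sets that contain disjoint sets $S_1\in\mathcal A$ and $S_2\in\mathcal B$. Then

$$|\mathcal A\circ\mathcal B|\le2^{-N}|\mathcal A|\,|\mathcal B| .$$

**Lemma S2.** *Let $r_1,\dots,r_N$ be distinct positive numbers, with $N\ge2$, and put*

$$f(S)=\sum_{i\in S}r_i-\sum_{i\notin S}r_i,\qquad h(S)=\sum_{i\in S}\frac1{r_i}-\sum_{i\notin S}\frac1{r_i}.$$

*Call $S$ good if $f(S)>0$, $h(S)>0$ and $f(S)h(S)\ge N^2$. There are at most $2^{N-2}$ good sets.*

*Proof.* The families $\mathcal A=\{f>0\}$ and $\mathcal B=\{h>0\}$ are closed under taking supersets, and neither contains a set together with its complement. Hence $|\mathcal A\circ\mathcal B|\le2^{N-2}$.

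Let $S\ne[N]$ be good. We show that its large elements suffice to make $f$ positive and that its remaining elements suffice for $h$. List the numbers $r_i$, $i\in S$, as $s_1<\dots<s_m$, where $1\le m\le N-1$. Let $k$ be the least index with

$$2(s_1+\dots+s_k)\ge f(S).$$

It exists because $f(S)<s_1+\dots+s_m$. Split $S$ into the indices $S_1$ of $s_k,\dots,s_m$ and the indices $S_2$ of $s_1,\dots,s_{k-1}$.

By minimality of $k$, we have $f(S_1)=f(S)-2\sum_{j<k}s_j>0$. Since $f(S)\le2ks_k$, we also have

$$2\sum_{j\ge k}\frac1{s_j}\le\frac{2(m-k+1)}{s_k}\le\frac{4k(m-k+1)}{f(S)}\le\frac{(m+1)^2}{f(S)}\le\frac{N^2}{f(S)}\le h(S).$$

The first inequality is strict if $k<m$. The second is strict if $k=m$, because $f(S)<ms_m$. Therefore $h(S_2)=h(S)-2\sum_{j\ge k}1/s_j>0$, and $S\in\mathcal A\circ\mathcal B$.

If some good set differs from $[N]$, then $[N]$ also lies in $\mathcal A\circ\mathcal B$, so all good sets do. Otherwise there is at most one good set. ∎

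**Proof of Theorem 5, part 1.** Genericity was shown in Section S3. Let $a$ be simple. If all $z_i$ are real, put $r_i=|z_i|$ and assign to each twin the set $\{i:\epsilon_iz_i>0\}$. By Lemma S1, this assignment is injective and its values are good. Lemma S2 gives the bound.

If some $z_i$ is not real, then $z_i$ and $\bar z_i$ must receive the same sign, because $Z'$ is real. This leaves at most $2^{N-1}$ sign patterns. They come in opposite pairs, and at most one pattern of each pair has $\operatorname{tr}Z'>0$. ∎

## S5. Duplexes that attain the bound

**Proof of Proposition 4.** Write $Z=Z(a)$. Since $w^\top Z=zw^\top$,

$$a'(RZ)+(RZ)b=R\big(aZ+Zb-2ww^\top\big)=R^2=I .$$

Thus $Z(a')=RZ$. As $(RZ)^\top RZ=Z^\top Z$, the layers are twins. In an orthonormal basis that starts with $w$, the first row of $Z$ is $(z,0,\dots,0)$, and $R$ only reverses the sign of this row. This gives the spectrum. ∎

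**Proof of Theorem 5, part 2.** For $N=2$, take a neighbourhood of $a=b=\operatorname{diag}(1,2)$. For $N\ge3$, it suffices to find $a,b>0$ with equal spectra such that the eigenvalues of $Z(a)$ are real and nonzero, have distinct moduli, and include $N-2$ negative ones. These conditions on $Z(a)$ are open and imply that $a$ is simple. Applying Proposition 4 successively to any subset of those negative eigenvalues gives $2^{N-2}$ positive definite twins. They are distinct because the spectra of their matrices $Z$ differ, and by part 1 there are no others.

*The alignment.* Let $\Pi$ be the cyclic permutation matrix with $\Pi_{i,i+1}=\Pi_{N1}=1$, and let $\Omega_{ij}=\operatorname{sign}(i-j)$. The matrix $C=\Pi e^{\delta\Omega}$ is orthogonal. Let $d_k$ be its leading principal minors, with $d_0=1$.

For $j\le k<N$, we have $C_{kj}=\delta+O(\delta^2)$. At $\delta=0$, the leading $k\times k$ block has a single nonzero cofactor, at position $(k,1)$. Hence

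$$C_{kk}=\delta+O(\delta^2),\qquad d_k=(-1)^{k-1}\delta+O(\delta^2)\qquad(1\le k<N).$$

Also $C_{NN}=-\delta+O(\delta^2)$ and $d_N=\pm1$. Fix a small $\delta>0$. The numbers

$$\zeta_k=\frac{C_{kk}\,d_k}{2d_{k-1}}\qquad(1\le k\le N)$$

are then nonzero, and they are negative for $2\le k\le N-1$.

*The time scales.* For large $t$, put $b=\operatorname{diag}(t,t^2,\dots,t^N)$ and $a=C^\top bC$. Then $Z=C^\top Y$, where $Y_{ij}=C_{ij}/(t^i+t^j)$. By the Cauchy–Binet formula, the $k$th elementary symmetric function of the eigenvalues of $Z$ is

$$e_k=\sum_{|U|=|V|=k}\det C_{UV}\,\det Y_{UV}.$$

The term of $\det Y_{UV}$ given by a bijection $\pi:U\to V$ is $O(t^{-\nu})$, where

$$\nu=\sum_{i\in U}\max(i,\pi(i))\ge\frac12\Big(\sum_{i\in U}i+\sum_{j\in V}j\Big)\ge\frac{k(k+1)}2 .$$

Equality holds throughout only when $\pi$ is the identity on $\{1,\dots,k\}$. Therefore

$$e_k=t^{-k(k+1)/2}\big(\zeta_1\cdots\zeta_k+O(1/t)\big).$$

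Fix $k$ and substitute $\lambda=t^{-k}\eta$ in the characteristic polynomial $\sum_j(-1)^je_j\lambda^{N-j}$. The power of $t$ in term $j$ exceeds that in term $j-1$ by $k-j$, so the terms $j=k-1$ and $j=k$ dominate. After rescaling, the polynomial converges to a nonzero multiple of $\eta^{N-k}(\eta-\zeta_k)$. This limit changes sign at $\zeta_k$, so $Z$ has a real eigenvalue $t^{-k}(\zeta_k+o(1))$. For large $t$, these $N$ eigenvalues have all the required properties. ∎

## S6. Finite horizons

**Proof of Theorem 7, part 1.** Put $\omega_m=m\pi/T$. Expanding the Green's function in (S1) in sines gives

$$G_T=\sum_{m\ge1}F_mQ_mF_m,\qquad Q_m=(\omega_m^2I+a^2)^{-1},\qquad F_m=f_m(A_2),$$

where

$$f_m(\mu)=\sqrt{\frac2T}\ \frac{\omega_m\big(1-(-1)^me^{\mu T}\big)}{\mu^2+\omega_m^2}.$$

For every real $\mu$, we have $f_1(\mu)>0$ and $|f_m(\mu)|\le mf_1(\mu)$. Hence $\|F_1^{-1}F_m\|\le m$ for every target layer.

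Suppose that $a$ and $a'$ give the same $G_T$, and put $D=a'^2-a^2$. The resolvent identity gives $\sum_mF_mQ_mDQ_m'F_m=0$. Isolating the first term and using $\|Q_m\|,\|Q_m'\|\le\omega_m^{-2}$, we find

$$\|Q_1DQ_1'\|\le\sum_{m\ge2}\frac{m^2}{\omega_m^4}\|D\|=\frac{\pi^2/6-1}{\omega_1^4}\|D\| .$$

Both $Q_1^{-1}$ and $Q_1'^{-1}$ have norm at most $\omega_1^2+9/(4T^2)$. Therefore

$$\|D\|\le\Big(1+\frac9{4\pi^2}\Big)^2\Big(\frac{\pi^2}6-1\Big)\|D\|\le0.98\,\|D\| ,$$

so $D=0$ and $a=a'$. ∎

**Proof of Theorem 7, part 2.** Let $a_1,\dots,a_{2^{N-2}}$ be the twins of $a$, and put $G_*=G(a)$. Each $a_j$ is simple and positive definite.

If two layers near $a_j$ are twins, the eigenvalues of their matrices $Z$ are close to those of $Z(a_j)$. They cannot differ by a sign reversal, so the two layers coincide by Lemma S1. Thus $G(\cdot)$ is injective near each $a_j$. By invariance of domain, it has continuous local inverses $\phi_j$ with $\phi_j(G_*)=a_j$. Choose a closed ball $\mathcal U$ of symmetric matrices, centred at $G_*$, on which all the $\phi_j$ are defined and have disjoint images consisting of positive definite matrices.

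By Section S1, $G_T$ increases to $G$. Dini's theorem, applied to $\operatorname{tr}(G-G_T)$, makes the convergence uniform on each compact set $\phi_j(\mathcal U)$. Since $G(\phi_j(\Gamma))=\Gamma$, the continuous map

$$\Gamma\mapsto G_*+\Gamma-G_T(\phi_j(\Gamma))$$

sends $\mathcal U$ into itself for all large $T$. By Brouwer's theorem it has a fixed point $\Gamma_j$. The stable input layers $-\phi_j(\Gamma_j)$ are distinct, and each has $G_T=G_*$. ∎
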